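# The price of honest confidence intervals in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary-data Mendelian randomization treats the marginal coefficients of independent genetic variants as independent, because their pairwise correlations are tiny. These correlations accumulate along the polygenic score, and we determine what they cost. We consider $p\to\infty$ valid, independent, individually small instruments that explain a non-vanishing share of the exposure variance, and two samples of size of order $n$ with $p=o(n^2)$. Gene–environment interaction and random individual causal effects are allowed, subject to moment conditions. The data are the marginal coefficients for population-standardized genotypes, reported in finite precision, and one standard error per study. If $p=O(n)$, the asymptotic variance of the profile score estimator of Zhao, Wang, Hemani, Bowden and Small cannot be consistently estimated from these data. For traits with kurtosis at most $K\ge3$, we find the optimal length of an honest confidence interval, including the constant, provided that the standardized effect is less than one in absolute value and, for $K>3$, that the explained share is below an explicit threshold. This length is needed even when the data follow a linear model. For $K=3$, $p=o(n)$ and zero average effect, it is $\sqrt3$ times the usual length. Without a known moment bound, no honest interval has expected length uniformly $O(n^{-1/2})$. Given a third sample, one additional number from each study removes the cost.

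## 1 Introduction

Epidemiologists use Mendelian randomization (MR) to estimate the effect of an exposure on an outcome when some confounders are unmeasured. Genetic variants (SNPs) serve as instrumental variables. Since individual records are rarely shared, most analyses use only the marginal coefficients and standard errors published by genome-wide association studies (GWAS).

Zhao et al. [17] gave a statistical theory for this design. Their first assumption is that the published coefficients are independent normal variables with known variances. To support it, they observe that in a linear structural model the correlation between two coefficients is very small. They also argue that the linear relation between the two sets of coefficients extends to nonlinear structural equations.

This paper asks how far their confidence intervals can be extended in the same direction. Their profile score estimator remains consistent and asymptotically normal. Its variance, however, involves two parameters that the summary data cannot reveal, so every valid procedure must allow for their worst values. We first describe the data and give an example.

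### 1.1 Summary data and the profile score estimator

Let $Z=(Z_1,\dots,Z_p)$ be independent genotypes, standardized to have population mean 0 and variance 1. We have $n_X$ independent copies of $(Z,X)$ and, independently, $n_Y$ copies of $(Z,Y)$. Write $\gamma=\mathrm{Cov}(Z,X)$, $\Gamma=\mathrm{Cov}(Z,Y)$, $\nu_X^2=\mathrm{Var}(X)$ and $\sigma_X^2=\nu_X^2/n_X$, and likewise for $Y$. The exposure study reports

$$
\hat\gamma_j=\frac1{n_X}\sum_{i}Z_{ij}(X_i-\bar X)\quad(j\le p),\qquad \hat\sigma_X=\frac{s_X}{\sqrt{n_X}},\tag{1.1}
$$

where $s_X^2=n_X^{-1}\sum_i(X_i-\bar X)^2$. The outcome study reports $\hat\Gamma$ and $\hat\sigma_Y$ in the same way. As in [15], these are marginal regressions in which the genotype variance is treated as known.

Valid instruments give $\Gamma=\beta_0\gamma$, where $\beta_0$ is the causal effect. The profile score estimator is

$$
\hat\beta=\arg\min_\beta\frac{\|\hat\Gamma-\beta\hat\gamma\|^2}{\hat\sigma_Y^2+\beta^2\hat\sigma_X^2}.\tag{1.2}
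$$

Define

$$
V(a,b)=\frac{a\,\beta_0^2\sigma_X^2+b\,\sigma_Y^2}{\|\gamma\|^2}+\frac{p\,\sigma_X^2\sigma_Y^2}{\|\gamma\|^4}.\tag{1.3}
$$

For independent normal coefficients, Theorem 3.2 of [17] gives the asymptotic variance $V(1,1)$.

### 1.2 A motivating example

Let $G=p^{-1/2}\sum_jZ_j$ and

$$
X=BG+\sqrt{1-B^2}\,N_1,\qquad Y=B'X+\sqrt{1-B'^2}\,N_2.\tag{1.4}
$$

Here $Z,B,B',N_1,N_2$ are independent, $N_1,N_2$ are standard normal, and $B,B'$ take values in $[-1,1]$. The variable $B$ describes an environment that modifies the genetic effect, and $B'$ is the individual causal effect. Put $h=\mathbb EB>0$ and $\beta_0=\mathbb EB'$.

All instruments are valid, and both traits are asymptotically standard normal. For $j\ne k$,

$$
\mathrm{Cov}(Z_jX,Z_kX)=(2\mathbb EB^2-h^2)/p,
$$

so the pairwise correlations vanish. But they all have the same sign, and

$$
\mathrm{Var}(GX)\to1+2\mathbb EB^2-h^2,\qquad \mathrm{Var}(GY)\to1+2\,\mathbb EB^2\,\mathbb EB'^2-\beta_0^2h^2 .
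$$

Independence of the coefficients would require both limits to be 1. They are the rescaled variances of $\hat\gamma$ and $\hat\Gamma$ in the direction $\gamma$, which carries the signal. Each study provides a single draw in this direction, and the mean of that draw is unknown.

### 1.3 Previous work and organization of the paper

The independence model also underlies the debiased inverse-variance weighted estimator [16] and the recent comparison of estimators in [13]. Wang and Kang [14] adjust for a known correlation between genotypes. Yang et al. [15] start from individual data, with linear equations and errors independent of the genotypes.

For a fixed number of instruments, two-sample variances are well studied [7, 9], and heteroskedasticity-robust standard errors can be computed from individual data [12]. Jia and Chen [8] note that the individual-level variance of the inverse-variance weighted estimator can differ from the summary-data formula. In Gaussian linear models, the effect of the explained variance on statistics such as $\|\hat\gamma\|^2$ appears in [5]. So the existence of a correction to $V(1,1)$ is to be expected.

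Our contribution is the lower bound in Section 4. It shows that the correction cannot be learned from summary data, and it gives the exact cost for all confidence intervals. We know of no earlier result of this kind. It resembles the non-adaptivity of nonparametric confidence intervals [10], although the obstacle here is an unknown variance rather than a bias. The proof uses the flat local priors of Hájek and Le Cam, and a rotation argument familiar from the optimality theory of limited information maximum likelihood [1, 3].

Section 2 states the models. Section 3 constructs honest intervals, and Section 4 proves matching lower bounds. Section 5 shows what the studies could release to avoid the cost, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2 Statistical model

We use the structural equations of [17] with valid instruments and an effect that is linear on average.

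**Assumption 1 (Valid instruments).** The $Z_j$ are independent, standardized and uniformly bounded. There are $U,E_X,E_Y$, possibly vector valued, such that $Z,U,E_X,E_Y$ are independent and

$$
X=g(Z,U,E_X),\qquad Y=f(X,U,E_Y),\qquad \mathbb Ef(x,u,E_Y)=\beta_0x+f_0(u).
$$

Then $\Gamma=\beta_0\gamma$ holds exactly. Let $\tilde X,\tilde Y$ be the standardized traits, and let $G=\gamma^TZ/\|\gamma\|$ be the standardized polygenic score. Define

$$
h_X=\mathbb E(G\tilde X),\quad h_Y=\mathbb E(G\tilde Y),\quad \Lambda_X=\mathrm{Var}(G\tilde X),\quad\Lambda_Y=\mathrm{Var}(G\tilde Y).
$$

Thus $\|\gamma\|=h_X\nu_X$ and $\beta_0=h_Y\nu_Y/(h_X\nu_X)$. The instruments explain a share $h_X^2$ of the exposure variance, and $h_Y/h_X$ is the standardized causal effect.

We consider sequences of distributions indexed by $n\to\infty$. Implied constants may depend on the sequence.

**Assumption 2 (Regularity).**

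1. $n_X,n_Y=\Theta(n)$, $p\to\infty$ and $p/n^2\to0$.
2. $\nu_X,\nu_Y,\|\gamma\|=\Theta(1)$, $\|\gamma\|_\infty\to0$ and $\mathbb E\tilde X^8+\mathbb E\tilde Y^8=O(1)$.
3. $\sum_j\mathrm{Cov}(\tilde X^2,Z_j^2)$ and $\sum_j\mathrm{Cov}(\tilde Y^2,Z_j^2)$ are $o(\sqrt{n+p})$.

The conditions $\|\gamma\|=\Theta(1)$ and $p/n^2\to0$ are those used in Section 4 of [17]. Part 3 says that the reported standard errors are correct on average over the SNPs. When $p=o(n)$, it follows from part 2 by the Cauchy–Schwarz inequality.

Each of the following models consists of sequences satisfying Assumptions 1 and 2.

**Model A (Linear equations).** $X=\gamma^TZ+\eta_XU+E_X$ and $Y=\beta_0X+\eta_YU+E_Y$.

**Model B (Bounded kurtosis).** $\limsup\max(\mathbb E\tilde X^4,\mathbb E\tilde Y^4)\le K$ for a known $K\ge3$.

**Model C (General).** There is no further restriction.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. An interval $\mathcal C_n$ is *honest* in a model if $\liminf\mathbb P(\beta_0\in\mathcal C_n)\ge1-\alpha$ along every sequence in that model.

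## 3 Upper bounds: Widening the profile score interval

### 3.1 Asymptotic normality

Let

$$
A_{XX}=\|\hat\gamma\|^2-p\hat\sigma_X^2,\qquad A_{XY}=\hat\gamma^T\hat\Gamma,\qquad A_{YY}=\|\hat\Gamma\|^2-p\hat\sigma_Y^2 .
$$

Define $\hat V(a,b)$ by substituting $\hat\beta,A_{XX},\hat\sigma_X,\hat\sigma_Y$ for $\beta_0,\|\gamma\|^2,\sigma_X,\sigma_Y$ in (1.3). Put $\hat h_X^2=A_{XX}/s_X^2$ and $\hat h_Y^2=\hat\beta^2A_{XX}/s_Y^2$.

**Theorem 3.1.** *Under Assumptions 1 and 2, $\Lambda_X,\Lambda_Y=\Theta(1)$ and*

$$
(\hat\beta-\beta_0)\big/\sqrt{V(\Lambda_X,\Lambda_Y)}\overset d\to\mathrm N(0,1).
$$

*Moreover, $\hat h_X^2$ and $\hat h_Y^2$ are consistent, and $\hat V(a,b)/V(a,b)\overset p\to1$ uniformly for $a,b$ in compact subsets of $(0,\infty)$.*

The two terms of (1.3) have orders $1/n$ and $p/n^2$. Hence $\Lambda_X$ and $\Lambda_Y$ enter at first order whenever $p=O(n)$.

### 3.2 Honest intervals

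From now on $N$ denotes a standard normal variable. Define

$$
M_K=\inf_{t\ge0}\Big\{t+\sqrt{K\,\mathbb E(N^2-t)_+^2}\Big\}.
$$

The ratio $\mathbb E(N^2-t)_+^2/\{\mathbb E(N^2-t)_+\}^2$ is continuous, equals 3 at $t=0$, and is at least $1/\mathbb P(N^2>t)$. Let $t_K$ be the smallest $t\ge0$ at which it equals $K$, and put

$$
\psi_K(w)=\mathrm{sign}(w)\sqrt{\frac{(w^2-t_K)_+}{\mathbb E(N^2-t_K)_+}},\qquad h_K=\mathbb E[N\psi_K(N)].
$$

We check in Appendix A.2 that

$$
\mathbb E\psi_K(N)^2=1,\qquad\mathbb E\psi_K(N)^4=K,\qquad\mathbb E[N^2\psi_K(N)^2]=M_K.\tag{3.1}
$$

In particular, $\psi_3(w)=w$, $M_3=3$ and $h_3=1$.

**Theorem 3.2.** *The interval $\hat\beta\pm z\,\hat V(1+\hat h_X^2,1+\hat h_Y^2)^{1/2}$ is honest in Model A. The interval $\hat\beta\pm z\,\hat V(M_K-\hat h_X^2,M_K-\hat h_Y^2)^{1/2}$ is honest in Model B.*

## 4 Lower bounds: The cost cannot be avoided

The second interval is conservative when the equations happen to be linear. One might hope to detect this from the $2p$ coefficients and shorten the interval. We show that this is impossible.

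### 4.1 Optimal length

**Assumption 3 (Finite precision).** The procedure uses only $\hat\sigma_X$, $\hat\sigma_Y$, and the entries of $\hat\gamma,\hat\Gamma$ rounded to $d_n\le n^{1/3}$ decimal places.

If $d_n/\log n\to\infty$, the rounding error is smaller than every power of $n$, and the results of Section 3 are unchanged.

Fix sequences $n_X,n_Y,p$ as in Assumption 2(1), and fix constants

$$
\nu_X,\nu_Y>0,\qquad |h_Y|<h_X<1.\tag{4.1}
$$

In the next theorem, $V$ is evaluated at these constants.

**Theorem 4.1.** *There are priors $\Pi_n$ such that every sequence of distributions from their supports belongs to Model A and has $(h_X,h_Y,\nu_X,\nu_Y)$ converging to the constants in (4.1), and such that the following holds for every interval $\mathcal C_n$ satisfying Assumption 3.*

*(a) If $\mathcal C_n$ is honest in Model A, then with $V^*=V(1+h_X^2,1+h_Y^2)$,*

$$
\liminf_n\ \mathbb E_{\Pi_n}\Phi\Big(\frac{|\mathcal C_n|}{2\sqrt{V^*}}\Big)\ge1-\frac\alpha2,\quad\text{and hence}\quad\mathbb E_{\Pi_n}|\mathcal C_n|\ge(1-o(1))\,2z\sqrt{V^*}.\tag{4.2}
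$$

*(b) If $\mathcal C_n$ is honest in Model B and $h_X<h_K$, then (4.2) holds with $V^*=V(M_K-h_X^2,M_K-h_Y^2)$.*

*(c) If $\mathcal C_n$ is honest in Model C, then $\sqrt n\,\mathbb E_{\Pi_n}|\mathcal C_n|\to\infty$.*

The condition $h_X<h_K$ is automatic for $K=3$. The first inequality in (4.2) also prevents the length from being at most $(1-\epsilon)2z\sqrt{V^*}$ with probability tending to one. The intervals of Theorem 3.2 have length $(1+o_p(1))2z\sqrt{V^*}$. So the constants in (a) and (b) are exact throughout $1\ll p\ll n^2$.

In all three parts the length is measured under *linear* models. The cost in (b) and (c) is therefore paid even when no interaction is present.

**Theorem 4.2.** *Suppose $p=O(n)$. No statistic $\tilde V_n$ satisfying Assumption 3 has $\tilde V_n/V(\Lambda_X,\Lambda_Y)\overset p\to1$ along all sequences in Model B with $K=3$. This remains true if we only consider sequences with $Y=\beta_0X+E_Y$.*

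### 4.2 Example (continued)

Let $\kappa=\|\gamma\|^2/(p\sigma_X^2)$ be the average instrument strength. At $\beta_0=0$ and $K=3$, the optimal honest interval is longer than the usual one by the factor

$$
\sqrt{(3\kappa+1)/(\kappa+1)}.
$$

This tends to $\sqrt3$ when $p=o(n)$. At the strengths $\kappa=33.1$ and $9.1$ used in the simulations of [17], it is about $1.7$. The worst case is (1.4) with $|B|=|B'|=1$ and $\mathbb EB'=0$. There, for $p=o(n)$, the usual 95% interval has limiting coverage $2\Phi(1.96/\sqrt3)-1\approx74\%$.

## 5 Removing the cost: One more number from each study

Zhao et al. recommend a third, independent sample for selecting instruments. Such a sample can also locate the direction in which the variance is unknown.

Let $\hat\gamma^*$ be computed by (1.1) from an independent exposure sample of size $\Theta(n)$. Suppose the exposure study also releases $c_X$, the sample covariance between $(X-\bar X)^2/s_X^2$ and $(Z^T\hat\gamma^*)^2$. The outcome study releases the corresponding $c_Y$. Put

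$$
\hat\Lambda_X=1-\hat h_X^2+c_X/A_{XX},\qquad\hat\Lambda_Y=1-\hat h_Y^2+c_Y/A_{XX}.
$$

**Theorem 5.1.** *Under Assumptions 1 and 2, $\hat V(\hat\Lambda_X,\hat\Lambda_Y)/V(\Lambda_X,\Lambda_Y)\overset p\to1$. Hence $\hat\beta\pm z\,\hat V(\hat\Lambda_X,\hat\Lambda_Y)^{1/2}$ is honest in Model C.*

In Model A this interval has the length in Theorem 4.1(a).

## 6 Discussion

The theorems of [17] take independence of the coefficients as an assumption, and we do not contradict them. Our results concern the step from structural equations to that assumption. With linear equations the variance correction is at most $1+\max(h_X^2,h_Y^2)$, which is small when the instruments explain little. Beyond linear equations it can be large even for small $h_X$.

Theorem 4.1 applies to every interval built from the data in Assumption 3, including the robust adjusted profile score interval. It also applies in any larger model that allows pleiotropy.

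The least favorable distributions have strong interactions, and we do not claim that real traits behave this way. They can only be excluded by information beyond (1.1). Also, the usual test of the sharp null hypothesis remains valid: if $f$ does not depend on $x$, then $Y$ is independent of $Z$ and $\Lambda_Y=1$.

Our theorems do not cover releases containing SNP-specific sample variances of the genotypes, sandwich standard errors, or separate results from several cohorts. We also have not determined the optimal constant in Model B when $h_X\ge h_K$ or $|h_Y|\ge h_X$.

## Appendix A: Proofs

Throughout, $r_n^2=1/n+p/n^2$, and $c,C$ are positive constants that may change from line to line. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. We write TV for total variation and KL for Kullback–Leibler divergence.

### A.1 Proof of Theorem 3.1

We may assume $\mathbb EX=\mathbb EY=0$. Linear forms in $Z$ are uniformly sub-Gaussian, and $G\overset d\to N$ because $\|\gamma\|_\infty\to0$. In particular, $\Lambda_X=O(1)$.

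Suppose $\Lambda_X\to0$ along a subsequence. Then $(G,\tilde X)$ has a weak limit point $(N,X_\infty)$ with $\mathbb EX_\infty^2=1$ and $NX_\infty$ constant. This is impossible, since a constant multiple of $1/N$ has second moment $0$ or $\infty$. The same argument applies to $Y$. Hence $V(\Lambda_X,\Lambda_Y)=\Theta(r_n^2)$.

Let $\xi_i=Z_iX_i-\gamma$ and $\xi_i'=Z_i'Y_i-\Gamma$, where primes mark the outcome sample. Put $\Upsilon=\mathbb E(\tilde X^2ZZ^T)-I$. For symmetric $S$, independence of the $Z_j$ gives $\mathrm{Var}(Z^TSZ)\le C\|S\|_F^2$. Thus $\mathrm{tr}(S\Upsilon)=\mathrm{Cov}(\tilde X^2,Z^TSZ)\le C\|S\|_F$. Together with the eighth moment bound, this yields

$$
\|\Upsilon\|_F\le C,\qquad\|\mathrm{Cov}(\xi_i)-\nu_X^2I\|_F\le C,\qquad\mathbb E(v^T\xi_i)^4\le C\|v\|^4,\tag{A.1}
$$

and likewise for $\xi_i'$. Define

$$
Q_{XX}=n_X^{-2}\sum_{i\ne k}\xi_i^T\xi_k,\qquad Q_{XY}=\bar\xi^T\bar\xi',\qquad Q_{YY}=n_Y^{-2}\sum_{i\ne k}\xi_i'^T\xi_k'.
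$$

**Lemma A.1.** *Up to errors $o_p(r_n)$,*

$$
\begin{aligned}
A_{XX}&=\|\gamma\|^2+2\gamma^T\bar\xi+Q_{XX},\\
A_{XY}&=\gamma^T\Gamma+\Gamma^T\bar\xi+\gamma^T\bar\xi'+Q_{XY},\\
A_{YY}&=\|\Gamma\|^2+2\Gamma^T\bar\xi'+Q_{YY}.
\end{aligned}
$$

**Lemma A.2.** *The variables $\gamma^T\bar\xi$, $\gamma^T\bar\xi'$, $Q_{XX}$, $Q_{XY}$, $Q_{YY}$ are asymptotically independent centered normals, with variances $\Lambda_X\sigma_X^2\|\gamma\|^2$, $\Lambda_Y\sigma_Y^2\|\gamma\|^2$, $2p\sigma_X^4$, $p\sigma_X^2\sigma_Y^2$, $2p\sigma_Y^4$.*

The criterion (1.2) minus $p$ equals $(A_{YY}-2\beta A_{XY}+\beta^2A_{XX})/(\hat\sigma_Y^2+\beta^2\hat\sigma_X^2)$. After division by $n$, the lemmas show that it differs from

$$
\|\gamma\|^2(\beta-\beta_0)^2/(n\sigma_Y^2+n\beta^2\sigma_X^2)
$$

by $o_p(1)$, uniformly in $\beta\in\mathbb R$. So $\hat\beta$ exists with probability tending to one and is consistent. The claims about $\hat h_X^2$, $\hat h_Y^2$ and $\hat V$ follow.

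The first-order condition is

$$
\hat\sigma_Y^2(A_{XY}-\beta A_{XX})+\beta\hat\sigma_X^2(A_{YY}-\beta A_{XY})=0.
$$

Expanding it around $\beta_0$ and using Lemma A.1 gives

$$
\|\gamma\|^2(\hat\beta-\beta_0)=\gamma^T(\bar\xi'-\beta_0\bar\xi)+\frac{(\sigma_Y^2-\beta_0^2\sigma_X^2)Q_{XY}-\beta_0\sigma_Y^2Q_{XX}+\beta_0\sigma_X^2Q_{YY}}{\sigma_Y^2+\beta_0^2\sigma_X^2}+o_p(r_n).
$$

By Lemma A.2 the fraction has asymptotic variance $p\sigma_X^2\sigma_Y^2$, and the theorem follows. It remains to prove the lemmas.

*Proof of Lemma A.1.* Write $\hat\gamma=\tilde\gamma-\bar X\bar Z$ with $\tilde\gamma=\gamma+\bar\xi$. Note that $p/n^2=o(r_n)$.

Separating diagonal and off-diagonal terms and using (A.1) gives $\tilde\gamma^T\bar Z=p\bar X/n_X+O_p(r_n)$. Also $\bar X^2\|\bar Z\|^2=O_p(p/n^2)$. Hence $\|\hat\gamma\|^2=\|\tilde\gamma\|^2+o_p(r_n)$.

The off-diagonal part of $\|\tilde\gamma\|^2$ is $(1-1/n_X)(\|\gamma\|^2+2\gamma^T\bar\xi)+Q_{XX}$. The diagonal part minus $p\hat\sigma_X^2$ is

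$$
n_X^{-2}\sum_iX_i^2(\|Z_i\|^2-p)+p\bar X^2/n_X.
$$

The first term has mean $o(r_n)$ by Assumption 2(3), and variance $O(p/n^3)$. The second is $O_p(p/n^2)$. This proves the expansion of $A_{XX}$, and that of $A_{YY}$ is proved in the same way.

Finally, $A_{XY}=\tilde\gamma^T(\Gamma+\bar\xi')-\bar X\bar Z^T\hat\Gamma-\bar Y\tilde\gamma^T\bar Z'$. The samples are independent, so both $\bar Z^T\hat\Gamma$ and $\tilde\gamma^T\bar Z'$ are $O_p(r_n)$. ∎

*Proof of Lemma A.2.* We use a standard martingale argument, as in [4]. List the vectors of both samples as $\xi_1,\xi_2,\dots$, with covariances $\Omega_k$. A fixed linear combination of the five standardized variables has the form $\sum_k\xi_k^T(c_k+b_k)$, where $c_k$ is deterministic and

$$
\|c_k\|\le Cn^{-1/2},\qquad b_k=\sum_{i<k}w_{ik}\xi_i,\qquad|w_{ik}|\le C/(n\sqrt p).
$$

By (A.1), $\mathbb E\|b_k\|^4\le C/n^2$. So the fourth moments of these martingale differences sum to $O(1/n)$.

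The conditional variances are $(c_k+b_k)^T\Omega_k(c_k+b_k)$. Again by (A.1),

$$
\mathrm{Var}(c_k^T\Omega_kb_k)\le\frac C{n^2p},\qquad\mathrm{Var}(b_k^T\Omega_kb_k)\le\frac{C(np^2+n^2p)}{n^4p^2}.
$$

Their sum therefore has standard deviation $O(n^{-1/2}+p^{-1/2})$. Its mean is $\sum_kc_k^T\Omega_kc_k+\sum_{i<k}w_{ik}^2\mathrm{tr}(\Omega_i\Omega_k)$. By (A.1), each trace is $p$ times the product of the two trait variances, up to $O(\sqrt p)$.

Thus the summed conditional variances converge in probability to the required constant, and Lyapunov's condition holds. These are the hypotheses of the martingale central limit theorem [6, Corollary 3.1]. ∎

### A.2 Proof of Theorem 3.2

In Model A, $\tilde X-h_XG$ is independent of $Z$. Hence $\Lambda_X=h_X^2\mathrm{Var}(G^2)+1-h_X^2=1+h_X^2+o(1)$.

For any distribution and any $t\ge0$,

$$
\mathbb E(\tilde X^2G^2)\le t+\mathbb E[\tilde X^2(G^2-t)_+]\le t+\sqrt{\mathbb E\tilde X^4\;\mathbb E(G^2-t)_+^2}.\tag{A.2}
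$$

Since $G\overset d\to N$ with bounded moments, in Model B this gives $\Lambda_X\le M_K-h_X^2+o(1)$. The same statements hold for $Y$, and Theorem 3.1 finishes the proof.

The first two identities in (3.1) hold by the choice of $t_K$. For $G=N$ and $\tilde X=\psi_K(N)$, inequality (A.2) holds for all $t$, with equality at $t_K$. This gives the third identity. ∎

### A.3 Proof of Theorems 4.1 and 4.2

**The parameters.** Let $\theta_0=(h_X,h_Y,\log\nu_X,\log\nu_Y)$ be given by (4.1). For $\theta$ near $\theta_0$, put

$$
\beta(\theta)=\frac{\theta_2\exp(\theta_4)}{\theta_1\exp(\theta_3)}.
$$

Choose $\ell_n\to\infty$ with $\ell_n^2(p^{-1/2}+r_n)\to0$. Let $\pi_n$ be uniform on the cube of side $\ell_nr_n$ centered at $\theta_0$.

**The genotypes.** Let $Z_j=(\varepsilon_{2j-1}+\varepsilon_{2j})/\sqrt2$, where the $\varepsilon_k$ are independent uniform signs. These are standardized Hardy–Weinberg genotypes with allele frequency $1/2$. For $\lambda\in(0,1)$ and a unit vector $u\in\mathbb R^p$, put

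$$
W=\lambda u^TZ+H=\sum_{k\le2p}w_k\varepsilon_k+H,
$$

where $H$ is independent of $Z$ and has variance $1-\lambda^2$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

- *Case I: $p>n^{2/3}$.* The variable $H$ is centered normal. The direction $u$ is uniform on the sphere, conditioned on $\|u\|_\infty^2\le8(\log p)/p$. This event has probability tending to one.
- *Case II: $p\le n^{2/3}$.* Take $u=p^{-1/2}(1,\dots,1)$. Change $\lambda$ by $O(1/p)$ so that $q=2p/\lambda^2$ is an integer, and let $H=q^{-1/2}\sum_{2p<k\le q}\varepsilon_k$. Then $W=q^{-1/2}\sum_{k\le q}\varepsilon_k$.

**The traits.** Call $\psi$ *admissible* if it is odd, has bounded continuous first and second derivatives, and $\mathbb E\psi(N)^2=1$. Suppose that

$$
h_X<\lambda^2\,\mathbb E[N\psi(N)],\qquad|h_Y|<\lambda h_X.\tag{A.3}
$$

Put $\psi_n=\psi/\{\mathbb E\psi(W)^2\}^{1/2}$. Let $X=\exp(\theta_3)\tilde X$ and $Y=\exp(\theta_4)\tilde Y$, where

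$$
\tilde X=B\psi_n(W)+\sqrt{1-B^2}\,N_1,\qquad\tilde Y=B'\tilde X+\sqrt{1-B'^2}\,N_2.
$$

The variables $Z,H,B,B',N_1,N_2$ are independent, and $N_1,N_2$ are standard normal. Each of $B,B'$ is either constant or supported on $\{-\lambda,\lambda\}$, with

$$
\mathbb EB=\frac{\theta_1}{\lambda\,\mathbb E[W\psi_n(W)]},\qquad\mathbb EB'=\frac{\theta_2}{\theta_1}.
$$

By (A.3), these means lie in $(-\lambda,\lambda)$ for large $n$.

A *family* is a choice of $\lambda$, $\psi$ and the types of $B$ and $B'$. Its members are indexed by $(\theta,u)$, and its prior draws $\theta\sim\pi_n$ and $u$ independently. Fix one family with $\psi(w)=w$ and with $B,B'$ constant. Its equations are linear, and we take $\Pi_n$ to be its prior.

Each standardized trait can be written as

$$
D\psi_n(W)+\sqrt{1-D^2}\,N,\qquad|D|\le\lambda,\tag{A.4}
$$

with $D$, $(Z,H)$ and $N$ independent. Here $D=B$ for the exposure and $D=BB'$ for the outcome.

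**Lemma A.3.** *Every sequence from a family satisfies Assumptions 1 and 2 with $\beta_0=\beta(\theta)$, and its parameters converge to the constants in (4.1). For each trait, with $h=h_X$ or $h_Y$, the kurtosis is $3+\mathbb ED^4\{\mathbb E\psi(N)^4-3\}+o(1)$, and*

$$
\Lambda=1-h^2+\lambda^2\,\mathbb ED^2\,\{\mathbb E[N^2\psi(N)^2]-1\}+o(1).\tag{A.5}
$$

For a family $\mathcal F$, let $V_{\mathcal F}$ be $V$ evaluated at the limits of (A.5).

**Lemma A.4.** *There are Markov kernels $\mathsf K_n$, the same for all families, with the following property. Under the prior of a family $\mathcal F$, the joint law of $\theta$ and the data in Assumption 3 is within $o(1)$ in TV of the law given by*

$$
\theta\sim\pi_n,\qquad\hat\theta=\theta+\mathcal E,\qquad\text{data}\sim\mathsf K_n(\hat\theta,\cdot).
$$

*Here $\mathcal E$ is a centered normal vector independent of $\theta$, with $\mathcal E=O_p(r_n)$ and $\mathrm{Var}(\nabla\beta(\theta_0)^T\mathcal E)=(1+o(1))V_{\mathcal F}$.*

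We first deduce the theorems. The side of the cube is much larger than $\mathcal E$. So, at a further cost of $o(1)$ in TV, we may draw $\hat\theta\sim\pi_n$ independently of $\mathcal E$ and set $\theta=\hat\theta-\mathcal E$. This has two consequences.

First, *the marginal laws of the data under any two families are within $o(1)$ in TV*.

Second, $\mathcal E$ is now independent of $\hat\theta$ and the data, and

$$
\beta(\theta)=\beta(\hat\theta)-\nabla\beta(\theta_0)^T\mathcal E+o_p(r_n).
$$

An interval of length $x$ has probability at most $2\Phi(x/(2\sqrt v))-1$ under a normal law of variance $v$. If $\mathcal C_n$ is honest along all sequences from $\mathcal F$, its coverage averaged over the prior is at least $1-\alpha-o(1)$. Since $V_{\mathcal F}=\Theta(r_n^2)$, we obtain

$$
1-\frac\alpha2\le\mathbb E_{\mathcal F}\Phi\Big(\frac{|\mathcal C_n|}{2\sqrt{V_{\mathcal F}}}\Big)+o(1)=\mathbb E_{\Pi_n}\Phi\Big(\frac{|\mathcal C_n|}{2\sqrt{V_{\mathcal F}}}\Big)+o(1).
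$$

As $\Phi$ is concave on $[0,\infty)$, both parts of (4.2) hold with $V^*=V_{\mathcal F}$. It remains to choose $\mathcal F$.

*Part (a).* Take the linear family. Then $\lambda^2\mathbb ED^2\to h^2$, and (A.5) gives $\Lambda\to1+h^2$.

*Part (b).* Let both $B$ and $B'$ take values $\pm\lambda$, with $\lambda$ close to 1. For $K=3$, take $\psi(w)=w$. For $K>3$, take an admissible $\psi$ so close to $\psi_K$ in $L^4$ of the normal law that (A.3) holds and $3+\lambda^4\{\mathbb E\psi(N)^4-3\}\le K$. The family then lies in Model B.

Let $\lambda\to1$ and $\psi\to\psi_K$. By (3.1), the limits in (A.5) tend to $M_K-h^2$. So $V_{\mathcal F}/V^*\to1$ uniformly in $n$, which proves (b).

*Part (c).* Again let $B,B'$ take values $\pm\lambda$. Choose $\lambda$ and $\epsilon>0$ with $h_X<\lambda^2/(1+\epsilon)$ and $|h_Y|<\lambda h_X$. Let $\chi$ be odd and smooth, with compact support in $\{|w|>L\}$, with $w\chi(w)\ge0$ and $\mathbb E\chi(N)^2=1$.

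Normalize $w+\epsilon\chi(w)$ to obtain an admissible $\psi$. Then $\mathbb E[N\psi(N)]\ge1/(1+\epsilon)$, so (A.3) holds. Also $\mathbb E[N^2\psi(N)^2]\ge\epsilon^2L^2/(1+\epsilon)^2$. Since $L$ is arbitrary, $\liminf nV_{\mathcal F}$ can be made arbitrarily large.

*Theorem 4.2.* Take $h_Y\ne0$. Compare the linear family with the one that differs only in having $B=\pm\lambda$. Both have limiting kurtosis 3 and the outcome equation $Y=\beta_0X+E_Y$. By (A.3) and (A.5), the second has strictly larger limits of $\Lambda_X$ and $\Lambda_Y$. When $p=O(n)$, the ratio of the two values of $V_{\mathcal F}$ is therefore bounded away from 1. A consistent $\tilde V_n$ would distinguish two laws whose TV distance tends to zero, which is impossible. ∎

Next we prove the lemmas.

*Proof of Lemma A.3.* Assumption 1 holds with $E_X=(B,H,N_1)$ and $E_Y=(B',N_2)$. The variable $W$ is symmetric and uniformly sub-Gaussian, and $W\overset d\to N$. Hence (A.4) is standardized, has bounded moments of all orders, and has the stated kurtosis.

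Taylor expansion in $\lambda u_jZ_j$, together with $\mathbb EZ_j^3=0$, gives

$$
\mathbb E[Z_j\psi_n(W)]=\lambda u_j\,\mathbb E\psi_n'(W)+O(u_j^2),\qquad\mathbb E[(Z_j^2-1)\psi_n(W)^2]=O(u_j^2).
$$

The second relation gives Assumption 2(3). Since $\mathbb E\psi'(N)=\mathbb E[N\psi(N)]$, the first gives $\|\gamma-h_X\nu_Xu\|\to0$. So Assumption 2(2) holds, and $(G,W)$ converges to a standard bivariate normal with correlation $\lambda$. Substituting in

$$
\Lambda+h^2=\mathbb ED^2\,\mathbb E[G^2\psi_n(W)^2]+1-\mathbb ED^2+o(1)
$$

proves (A.5). ∎

The proof of Lemma A.4 needs a normal approximation for one sample. In its statement and proof, $n$ is the size of that sample, $X$ is the standardized trait (A.4), and $s$ is its sample standard deviation. Put

$$
a_i=\frac{X_i-\bar X}{s\sqrt n},\qquad\omega=\sum_ia_iW_i,\qquad\delta=e^{-\sqrt n},\qquad T_k=\sum_ia_i\varepsilon_{ik}+\delta\zeta_k,
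$$

where the $\zeta_k$ are additional independent standard normals. Note that $\|a\|=1$.

**Lemma A.5.** *Uniformly over a family, the law of $((X_i,W_i)_{i\le n},(T_k)_{k\le2p})$ changes by $o(1)$ in TV if the conditional law of $(T_k)$ is replaced by $\mathrm N(\omega w,I-ww^T)$.*

*Proof of Lemma A.4.* We make a sequence of replacements, each costing $o(1)$ in TV.

*Step 1: normal coefficients.* The variables $S_j=(T_{2j-1}+T_{2j})/\sqrt2$ are the ratios $\hat\gamma_j/\hat\sigma_X$, perturbed by $\mathrm N(0,\delta^2)$ noise. Under the approximating law of Lemma A.5, each $S_j$ is conditionally normal with variance at least $1-\lambda^2$.

On the event $1/2\le s\le2$, the probability that some $S_j$ lies within $n\delta$ of a rounding boundary is at most $Cpn\delta\,10^{d_n}\to0$. By Lemma A.5, this probability also tends to zero under the true law. With probability tending to one, all perturbations are smaller than $n\delta$ and so do not alter the rounded data.

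We may therefore assume that the vector of ratios is $\mathrm N(\lambda\omega u,I-\lambda^2uu^T)$, conditionally on $(X_i,W_i)_{i\le n}$. Equivalently,

$$
S=\sqrt n\,\check h\,u+(I-uu^T)\zeta,\qquad\check h=\frac{\lambda\,\widehat{\mathrm{Cov}}(X,W)}s+\sqrt{\frac{1-\lambda^2}n}\,\zeta_0,\tag{A.6}
$$

with new independent standard normal $\zeta\in\mathbb R^p$ and $\zeta_0\in\mathbb R$.

*Step 2: a normal limit in TV.* Let $h=\lambda\,\mathrm{Cov}(X,W)$. By construction, this is $\theta_1$ for the exposure and $\theta_2$ for the outcome. Put $\eta_n=\sqrt n(\check h-h,\log s)$. By the Lindeberg theorem and the delta method, $\eta_n$ has the same centered normal limit along every sequence from the family.

Shifting $\eta_n$ by a vector $t$ with $\|t\|\le1$ changes its law by at most $C\|t\|$ in TV. For the first coordinate, this follows from the term $\zeta_0$. For the second, multiply all $X_i$ by $e^{t_2/\sqrt n}$, which leaves $\check h$ unchanged. Given $(W_i,D_i)$, the variable $X_i$ is normal with variance at least $1-\lambda^2$. So the KL divergence caused by this rescaling is $O(t_2^2)$ for the whole sample.

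It follows that adding $\mathrm N(0,\epsilon^2I)$ noise changes the law of $\eta_n$, and that of its limit, by $O(\epsilon)$. For fixed $\epsilon$, the smoothed laws converge in TV by Scheffé's lemma. Hence $\eta_n$ converges in TV.

Apply this to both samples, and put $\check\theta=(\check h_X,\check h_Y,\log s_X,\log s_Y)$. We may assume that $\check\theta-\theta$ is centered normal and independent of $(\theta,u)$.

The asymptotic variance of $\sqrt n\,\check hs$ is the limit of $\lambda^2\mathbb E(X^2W^2)-h^2+1-\lambda^2$, which is the limit in (A.5). Since $\beta(\check\theta)=\check h_Ys_Y/(\check h_Xs_X)$, the variable $\nabla\beta(\theta_0)^T(\check\theta-\theta)$ has as its variance the first term of $V_{\mathcal F}$ in (1.3).

In Case II, the second term of (1.3) is negligible and $u$ is fixed. Take $\hat\theta=\check\theta$, and let (A.6) define the kernel. This finishes Case II.

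*Step 3: the unknown direction in Case I.* Remove the conditioning on $\|u\|_\infty$. Let $\mathbf S$ be the $p\times2$ matrix whose columns are the vectors (A.6) of the two samples, and put $\mu=(\sqrt{n_X}\check h_X,\sqrt{n_Y}\check h_Y)^T$. Then

$$
\mathbf S^T\mathbf S=\mu\mu^T+\mathcal W,
$$

where $\mathcal W$ is an independent standard $2\times2$ Wishart matrix with $p-1$ degrees of freedom. By rotation invariance, given $\theta$, $\check\theta$ and $\mathbf S^T\mathbf S$, the matrix $\mathbf S$ is uniform among matrices with that Gram matrix.

By Stirling's formula and Scheffé's lemma, $\{\mathcal W-(p-1)I\}/\sqrt p$ converges in TV to a symmetric matrix $\Xi$. In any orthonormal basis, $\Xi$ has independent entries $\Xi_{11},\Xi_{22}\sim\mathrm N(0,2)$ and $\Xi_{12}\sim\mathrm N(0,1)$.

Put $\mu_0=(\sqrt{n_X}h_X,\sqrt{n_Y}h_Y)^T$ and $d=\mu-\mu_0$. Then $\|d\|^2/\sqrt p=O_p(\ell_n^2nr_n^2/\sqrt p)=o_p(1)$. The term $dd^T$ is thus a negligible shift of $\sqrt p\,\Xi$, and we may replace the Gram matrix by

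$$
(p-1)I+\mu_0\mu_0^T+\mu_0d^T+d\mu_0^T+\sqrt p\,\Xi.
$$

Use an orthonormal basis $f_1=\mu_0/\|\mu_0\|$, $f_2$. In this basis,

$$
\sqrt p\,\Xi=\mu_0d'^T+d'\mu_0^T+\sqrt p\,\Xi_{22}f_2f_2^T,\qquad d'=\frac{\sqrt p}{\|\mu_0\|}\Big(\frac{\Xi_{11}}2f_1+\Xi_{12}f_2\Big).
$$

So the Gram matrix is a function of $d+d'$ and the independent noise $\Xi_{22}$. Define

$$
\hat\theta=\check\theta+(d_1'/\sqrt{n_X},\ d_2'/\sqrt{n_Y},\ 0,\ 0).
$$

The added term is $O_p(\sqrt p/n)$. Given $\hat\theta$, the kernel draws $\Xi_{22}$, forms the Gram matrix, draws $\mathbf S$ uniformly, rescales and rounds. Its output is arbitrary if the matrix is not positive definite. The kernel does not involve the family.

Finally, at the standard deviations in (4.1), $\beta=(\sigma_Y/\sigma_X)\mu_2/\mu_1$. Its gradient at $\mu_0$ is $\pm(\sigma_Y/\sigma_X)\|\mu_0\|\mu_{01}^{-2}f_2$, where $\mu_{01}=\|\gamma\|/\sigma_X$. Hence $d'$ adds the variance $p\sigma_X^2\sigma_Y^2/\|\gamma\|^4$, which is the second term of (1.3). ∎

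### A.4 Proof of Lemma A.5

The lemma is analogous to the near independence of row and column sums of a random binary matrix [11]. We prove it by revealing one column at a time. The following estimate handles a single column; see [2] for related bounds through Laplace transforms.

**Lemma A.6.** *Let $\|a\|=1$ and $\|a\|_\infty\le1/L$ with $L\ge1$. Let $\varepsilon_i$ be independent signs with means $m_i$, and put $T=\sum_ia_i(\varepsilon_i-m_i)+\delta N$ with $N$ independent. Suppose*

$$
\rho:=\sum_ia_i^2m_i^2+\sum_ia_i^4+\delta^2\le1/8.
$$

*Then, with $\mathcal I=\{i:|m_i|\le1/2\}$,*

$$
\mathrm{KL}(T\,\|\,N)\le C\big(\rho^2+\delta^{-1}e^{-L^2/2}+J\big),\qquad J=\int_{|y|>L}\exp\Big\{-\delta^2y^2-\frac18\sum_{i\in\mathcal I}\sin^2(a_iy)\Big\}dy.
$$

*Proof.* Let $F(\tau)=\mathbb Ee^{\tau T}$ for $\tau=x+\mathrm iy$. Plancherel's identity in $y$, followed by a Gaussian integral in $x$, gives

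$$
\mathrm{KL}(T\,\|\,N)\le\chi^2(T\,\|\,N)=\frac1\pi\iint|F(\tau)-e^{\tau^2/2}|^2e^{-2x^2}\,dx\,dy.
$$

Note that $|e^{\tau^2/2}|^2e^{-2x^2}=e^{-|\tau|^2}$. Uniformly in $m_i$, for complex $|v|\le1/8$,

$$
\log\mathbb Ee^{v(\varepsilon_i-m_i)}=(1-m_i^2)(v^2/2-m_iv^3/3)+O(|v|^4).
$$

Consider the disc $|\tau|\le\rho^{-1/4}/8$, on which $|a_i\tau|\le1/8$. Since $\sum_i|a_i^3m_i|\le\rho$, we have $|\log F(\tau)-\tau^2/2|\le C\rho(1+|\tau|^4)\le C$ there. So the disc contributes $O(\rho^2)$. Outside the disc, the term $e^{\tau^2/2}$ also contributes $O(\rho^2)$.

It remains to integrate $|F|^2e^{-2x^2}$ outside the disc. Hoeffding's lemma gives $F(x)\le e^{(1+\delta^2)x^2/2}$. Also $F(\tau)/F(x)$ is the characteristic function of an exponentially tilted law. Therefore

$$
|F(\tau)|^2e^{-2x^2}\le\exp\Big\{-\frac{x^2}2-\delta^2y^2-\sum_i(1-\tilde m_i^2)\sin^2(a_iy)\Big\},
$$

where $\tilde m_i=\tanh(\operatorname{artanh}m_i+a_ix)$. There are three regions.

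- The region $|x|>L$ contributes $O(\delta^{-1}e^{-L^2/2})$.
- If $|x|\le L$, then $1-\tilde m_i^2\ge1/8$ for $i\in\mathcal I$. So the region $|x|\le L<|y|$ contributes $O(J)$.
- If $|x|,|y|\le L$, then $\sin^2(a_iy)\ge a_i^2y^2/2$. Moreover $\sum_{i\in\mathcal I}a_i^2\ge1-4\rho\ge1/2$. The integrand is at most $e^{-|\tau|^2/32}$, whose integral outside the disc is $O(\rho^2)$. ∎

We now prove Lemma A.5.

*Step 1: conditional allele means.* For one individual, put $R_k=W-\sum_{l<k}w_l\varepsilon_l$ and $v_k=\mathrm{Var}(R_k)\ge1-\lambda^2$. Define

$$
m_k=\mathbb E(\varepsilon_k\mid R_k),\qquad\Delta_k=m_k-w_kR_k/v_k.
$$

We claim that, for every $r\ge1$,

$$
\|m_k\|_r+\|\Delta_k\|_r\le C_r|w_k|,\qquad\sum_k\big\{n(\mathbb EX\Delta_k)^2+\|\Delta_k\|_4^2\big\}\to0.\tag{A.7}
$$

In Case II, exchangeability gives $\Delta_k=0$, and the claim follows.

In Case I, $m_k$ is the conditional expectation of $\tanh\{w_k(w_k\varepsilon_k+H)/(1-\lambda^2)\}$ given $R_k$. This gives the first bound.

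For the second, let $|\chi|\le1$ be measurable and put $F(x)=\mathbb E\chi(x+H)$. Then $\|F'''\|_\infty\le C$. Write $b=\mathbb EF'(R_k-H)$. The trapezoidal rule and Gaussian integration by parts give

$$
\mathbb E[\varepsilon_l\chi(R_k)]=w_lb+O(|w_l|^3)\quad(l\ge k),\qquad\mathbb E[H\chi(R_k)]=(1-\lambda^2)b.
$$

Hence $\mathbb E[R_k\chi(R_k)]=v_kb+O(\|w\|_\infty^2)$. Taking $\chi$ to be the sign of $\Delta_k$ yields $\|\Delta_k\|_1\le C|w_k|\|w\|_\infty^2$. By Hölder's inequality,

$$
|\mathbb EX\Delta_k|\le\|\Delta_k\|_1^{0.9}\big(\mathbb E|\Delta_k||X|^{10}\big)^{0.1}\le C|w_k|\|w\|_\infty^{1.8},
$$

$$
\mathbb E\Delta_k^4\le\big(\|\Delta_k\|_1\,\mathbb E|\Delta_k|^7\big)^{1/2}\le Cw_k^4\|w\|_\infty.
$$

Since $\sum_kw_k^2\le1$ and $n\{(\log p)/p\}^{1.8}\to0$, claim (A.7) follows.

*Step 2: the chain rule.* Condition on $(X_i,W_i)_{i\le n}$ and on all $\varepsilon_{il},\zeta_l$ with $l<k$. The signs $(\varepsilon_{ik})_{i\le n}$ are then independent with means $m_{ik}$. So $T_k$ has conditional mean $t_k=\sum_ia_im_{ik}$ and conditional variance at most $1+\delta^2$. Let $\mathcal D_k$ be the KL divergence of the conditional law of $T_k-t_k$ from $\mathrm N(0,1)$.

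Under $\mathrm N(\omega w,I-ww^T)$, the law of $T_k$ given the earlier coordinates is normal, with mean $t_k^0=(w_k/v_k)(\omega-\sum_{l<k}w_lT_l)$ and variance $1-w_k^2/v_k$. The two means differ by

$$
t_k-t_k^0=\sum_ia_i\Delta_{ik}+\frac{\delta w_k}{v_k}\sum_{l<k}w_l\zeta_l.
$$

For any $T$ with mean $t$ and variance $v$,

$$
\mathrm{KL}\big(T\,\|\,\mathrm N(t^0,1-b)\big)=\mathrm{KL}(T-t\,\|\,N)+\frac{\log(1-b)}2+\frac{vb+(t-t^0)^2}{2(1-b)}.
$$

Apply this with $b=w_k^2/v_k$. By the chain rule and convexity of KL, the divergence between the two laws in Lemma A.5 is at most

$$
\sum_{k\le2p}\Big\{\mathbb E\mathcal D_k+C\,\mathbb E\Big(\sum_ia_i\Delta_{ik}\Big)^2+Cw_k^4+C\delta^2\Big\}.\tag{A.8}
$$

*Step 3: summing the errors.* Define $\rho_k,\mathcal I_k,J_k$ as in Lemma A.6, with $L=n^{1/3}$. Let $\mathcal A_k$ be the event

$$
1/2\le s\le2,\qquad\|a\|_\infty\le n^{-1/3},\qquad\rho_k\le1/8,\qquad|\mathcal I_k|\ge n/2.
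$$

The trait has bounded moments of all orders. By (A.7), both $\mathbb E(X^2m_k^2)$ and $\mathbb P(|m_k|>1/2)$ tend to zero uniformly in $k$. Rosenthal's and Markov's inequalities therefore give $\mathbb P(\mathcal A_k^c)=O(n^{-r})$ for every $r$, uniformly in $k$.

The conditional density of $T_k$ is at most $1/(\delta\sqrt{2\pi})$, so $\mathcal D_k\le\sqrt n+1$ always. Also $(\sum_ia_i\Delta_{ik})^2\le\sum_i\Delta_{ik}^2$. Hence the events $\mathcal A_k^c$ contribute $o(1)$ to (A.8).

Next, $\sum_ia_i\Delta_{ik}=\sqrt n\,\widehat{\mathrm{Cov}}(X,\Delta_k)/s$. Its second moment on $\mathcal A_k$ is at most $C\{n(\mathbb EX\Delta_k)^2+\|\Delta_k\|_4^2\}$. These terms sum to $o(1)$ by (A.7). The moment bounds also give

$$
\mathbb E(\rho_k^2;\mathcal A_k)\le C(w_k^4+n^{-2}).
$$

To bound $J_k$, substitute $y=ts\sqrt n$ and form $\lfloor n/4\rfloor$ disjoint pairs $(i,i')$ from the smallest indices in $\mathcal I_k$. Since $\sin^2(x-x')\le2\sin^2x+2\sin^2x'$, on $\mathcal A_k$ we have

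$$
J_k\le2\sqrt n\int_{|t|>n^{-1/6}/2}\exp\Big\{-\delta^2t^2-\frac1{16}\sum_{(i,i')}\sin^2\big(t(X_i-X_{i'})\big)\Big\}dt.
$$

Condition on everything except the normal variables in (A.4). This fixes the pairs. The differences $X_i-X_{i'}$ are then independent normals with variance at least $2(1-\lambda^2)$. Each squared sine has conditional mean at least

$$
\tfrac12\big(1-e^{-4(1-\lambda^2)t^2}\big)\ge cn^{-1/3}.
$$

It follows that $\mathbb E(J_k;\mathcal A_k)\le C\sqrt n\,\delta^{-1}e^{-cn^{2/3}}$.

By Lemma A.6, the sum (A.8) is at most

$$
C\big(\|w\|_\infty^2+p/n^2+p\sqrt n\,e^{\sqrt n-cn^{2/3}}\big)+o(1)\to0.
$$

Pinsker's inequality completes the proof. ∎

### A.5 Proof of Theorem 5.1

With $\Upsilon$ as in (A.1), we have $\Lambda_X=1-h_X^2+\gamma^T\Upsilon\gamma/\|\gamma\|^2$.

Given $\hat\gamma^*$, the variable $Z^T\hat\gamma^*/\|\hat\gamma^*\|$ has bounded moments of all orders. Also $\|\hat\gamma^*\|^2=O_p(1+p/n)$. Chebyshev's inequality for the sample moments in $c_X$ gives

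$$
c_X=\hat\gamma^{*T}\Upsilon\hat\gamma^*+O_p\big((1+p/n)/\sqrt n\big).
$$

In the third sample, write $\hat\gamma^*-\gamma=\bar\xi-\bar X\bar Z$. Let $|\Upsilon|$ be the matrix absolute value of $\Upsilon$. By (A.1), its operator norm is bounded and its trace is $O(\sqrt p)$. Therefore

$$
(\hat\gamma^*-\gamma)^T|\Upsilon|(\hat\gamma^*-\gamma)=O_p(\sqrt p/n)=o_p(1).
$$

By the Cauchy–Schwarz inequality, $\hat\gamma^{*T}\Upsilon\hat\gamma^*=\gamma^T\Upsilon\gamma+o_p(1)$. Thus $\hat\Lambda_X-\Lambda_X=o_p(1+p/n)$, and likewise for $Y$.

These errors enter (1.3) multiplied by $O_p(1/n)$, while $V(\Lambda_X,\Lambda_Y)=\Theta((1+p/n)/n)$. The result now follows from Theorem 3.1. ∎
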